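# Everywhere Directionally Differentiable Selections of Set-Valued Mappings With Values in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ map a normed space to the non-empty closed convex subsets of a Banach space. Suppose that each image has non-empty relative interior, that its closed affine hull is parallel to a complemented subspace, and that $F$ is semi-differentiable at relative interior points, with non-empty derivatives and in the sense of Attouch–Wets. We prove that every continuous selection of $F$ can be approximated by selections which are Hadamard directionally differentiable at every point. No boundedness, Lipschitz continuity or separability is assumed. As a consequence, a Banach space is isomorphic to a Hilbert space if and only if every closed-convex-valued mapping into it which is semi-differentiable in this sense on its whole graph has such a selection. For separable targets we obtain a directionally differentiable Castaing representation. Examples show that Lipschitz continuity need not be inherited, and that the Steiner selection can fail to be directionally differentiable even in the plane.

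**Keywords:** semi-differentiable multifunction, Hadamard directional derivative, selections, complemented subspace, Castaing representation, Steiner center

## 1 Introduction

Does a differentiable set-valued mapping contain a single-valued mapping which is differentiable at all points at once? Let $X$ be a real normed space, $Y$ a real Banach space, and $F:X\rightrightarrows Y$ a multifunction with non-empty closed convex images. By a *selection* we mean a mapping $f:X\to Y$ whose graph lies in the graph of $F$.

For continuity, the corresponding question is settled by Michael's theorem [18], which holds for every $Y$. Stronger regularity is usually obtained for $Y=\mathbb R^n$ from a center of a convex set, as in the construction of Lipschitz selections in [1]. Gautier and Morchadi [11] differentiate the Steiner selection of a mapping with an affine approximation. Dommisch [10] obtains smooth selections from open preimages or a smooth support function. Le Van Hot [15] studies mappings from an interval to the bounded convex subsets of a Banach space.

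The closest work is Dentcheva's, which uses the semi-derivatives of Penot [19] and Rockafellar [22]. The main theorem of her preprint [6], Theorem 3.11, concerns images in $\mathbb R^n$ which are compact, or which have a distinguished compact part. It asserts that the Steiner selection is everywhere Hadamard directionally differentiable if this part is locally upper Lipschitzian and semi-differentiable at boundary points. A second construction, Theorem 4.3 of [6], allows general closed convex images in $\mathbb R^n$ but gives differentiability only at a chosen point or on a uniformly discrete set. Generalized Steiner points and the resulting Castaing representations are developed in [7, 8, 2]. In [9], semi-differentiability is adapted to infinite-dimensional targets through a metric convergence of sets, and local expansions are studied.

The extension to infinite-dimensional targets is raised at the end of the introduction of [6]. The Steiner construction is not available there, since in infinite dimensions no Lipschitz rule selects a point from each compact convex set [20, 24]. We know of no earlier theorem that derives an everywhere directionally differentiable selection from semi-differentiability in this setting.

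We prove such a theorem. Semi-differentiability is understood with non-empty derivatives and Attouch–Wets convergence, which in $\mathbb R^n$ is the convergence used in [6]. The results are as follows.

- Suppose that the images have non-empty relative interiors and complemented direction spaces, and that $F$ is semi-differentiable at relative interior points. Then every continuous selection can be approximated by everywhere Hadamard directionally differentiable selections (Theorem 4.2). The conditions on the images are automatic when the images are finite-dimensional.
- If $Y$ is a Hilbert space, semi-differentiability on the whole graph is enough (Corollary 4.3). This property characterizes Hilbert spaces up to isomorphism (Theorem 6.2).

Our selections are not Steiner selections, and this is unavoidable. Example 6.5 satisfies the hypotheses of Theorem 3.11 of [6] and has a non-differentiable Steiner selection. The existence statement contained in that theorem is nevertheless true, by Theorem 4.2.

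Section 2 contains the definitions and first consequences of semi-differentiability. Section 3 prepares three tools, and Section 4 proves the main theorem. Castaing representations and a delta-theorem follow in Section 5. Section 6 examines the assumptions.

## 2 Semi-differentiability of multifunctions in Banach spaces

All multifunctions have non-empty closed convex images. We write $B$ for the closed unit ball of $Y$, $B_V=B\cap V$ for a subspace $V$, $d(y,C)$ for the distance to a set, and $d_H$ for the Hausdorff distance.

The *direction space* $V(C)$ of a closed convex set $C$ is the closed linear span of $C-C$. Its *relative interior* is
$$\operatorname{ri}C=\{y:\ y+rB_{V(C)}\subseteq C\text{ for some }r>0\}.$$
If $w\in\operatorname{ri}C$, $w'\in C$ and $0\le\lambda<1$, then $(1-\lambda)w+\lambda w'\in\operatorname{ri}C$. Thus a non-empty relative interior is dense in $C$. We abbreviate $V(F(x))$ to $V(x)$.

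**Definition 2.1** *Let $y\in F(x)$ and $\Delta(t,h)=t^{-1}[F(x+th)-y]$. We call $F$ semi-differentiable at $(x,y)$ if for every $h\in X$ there is a non-empty closed set $DF(x,y;h)$ such that*
$$d(\cdot,\Delta(t,h'))\to d(\cdot,DF(x,y;h))\qquad(t\downarrow0,\ h'\to h)$$
*uniformly on bounded subsets of $Y$.*

This is Attouch–Wets convergence. In $\mathbb R^n$ it is equivalent to pointwise convergence of the distance functions and to Kuratowski–Painlevé convergence [3].

A mapping $f$ is *Hadamard directionally differentiable* at $x$, briefly *H-differentiable*, if the norm limit
$$f'(x;h)=\lim_{t\downarrow0,\,h'\to h}t^{-1}[f(x+th')-f(x)]$$
exists for all $h$. This property is preserved by sums, products and compositions. It holds for locally Lipschitz, directionally differentiable functions.

The direction $h=0$ carries useful information. If $x\ne x_k\to x$ and $t_k=\|x_k-x\|^{1/2}$, then $(x_k-x)/t_k\to0$. Hence H-differentiability at $x$ implies continuity at $x$, and semi-differentiability at $(x,y)$ implies $d(y,F(x_k))\to0$. Taking $h'=0$ in the definition, we also obtain
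$$DF(x,y;0)=V(x)\qquad\text{if }y\in\operatorname{ri}F(x).\tag{1}$$

We use Michael's theorem [18] in this form: a lower semi-continuous multifunction from a metric space to a Banach space has a continuous selection through any given point of its graph.

The next lemma is the usual iteration from the open mapping theorem.

**Lemma 2.2** *Let $K\subseteq Y$ be bounded, closed and convex, $T:Y\to Y$ bounded and linear, and $V$ a closed subspace. If $B_V\subseteq TK+\frac12B_V$, then $\frac12B_V\subseteq TK$.*

**Proof:** By iteration, each $u\in B_V$ equals $\sum_{k\ge0}2^{-k}Tw_k$ with $w_k\in K$. The point $\sum_{k\ge0}2^{-k-1}w_k$ lies in $K$ and is mapped to $u/2$. □

**Proposition 2.3** *If $F$ is semi-differentiable at $(x,y)$ for all $y\in F(x)$, then $\operatorname{ri}F(x)\neq\emptyset$.*

**Proof:** We may assume that $C=F(x)$ is not a singleton. Let $C_j$ be the closed set of those $y\in C$ for which
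$$d\Big(y+\frac{w-y}{j\|w-y\|},\,C\Big)\le\frac1{3j}\qquad\text{for all }w\in C\setminus\{y\}.$$
For each $y\in C$, the sets $j(C-y)$ increase with $j$, so their limit contains all the unit vectors $(w-y)/\|w-y\|$. Uniform convergence of the distance functions on $B$ gives $y\in C_j$ for large $j$. By Baire's theorem, some $C_j$ contains a neighbourhood in $C$ of a point $y_0$.

Take distinct $w,w'\in C$. Apply the inequality to the points $y_0+\eta(w'-y_0)$ and $y_0+\eta(w-y_0)$, and let $\eta\downarrow0$. With $K=j(C-y_0)$ we get $d(u,K)\le1/3$ for $u=(w-w')/\|w-w'\|$.

These vectors $u$ are dense in the unit sphere of $V=V(C)$, because $C-C$ is convex and symmetric. Since $0\in K\subseteq V$, it follows that $B_V\subseteq(K\cap2B)+\frac12B_V$. Lemma 2.2 gives $y_0\in\operatorname{ri}C$. □

## 3 Partitions of unity and a center for bounded sets

### 3.1 Directionally differentiable partitions of unity

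The first lemma allows us to work in an arbitrary normed space. Its last step, from a $\sigma$-discrete base to a partition of unity, is standard (cf. [23]).

**Lemma 3.1** *Every open covering of an open set $\Omega\subseteq X$ has a subordinated locally finite partition of unity on $\Omega$ consisting of H-differentiable functions.*

**Proof:** Fix a well-ordering $\prec$ of $X$. The finite tuples $a=(a_1,\dots,a_k)$ with $k\ge0$ and $a_1\succ\dots\succ a_k$ are well-ordered lexicographically, each tuple preceding its proper extensions. Put
$$L_i(a)=\operatorname{span}\big(\{a_1,\dots,a_{i-1}\}\cup\{b:\ b\prec a_i\}\big).$$
For $q\in\mathbb Q^k$, rational $\varepsilon>0$ and $j\in\mathbb N$, let $\psi_{a,q,\varepsilon,j}(x)$ be the positive part of the minimum of the numbers
$$\varepsilon-\frac2j-\Big\|x-\sum_l q_la_l\Big\|,\qquad d(x,L_i(a))-\varepsilon+\frac1j\quad(1\le i\le k).$$
Each of these is a convex or concave Lipschitz function of $x$, so $\psi_{a,q,\varepsilon,j}$ is H-differentiable. Its support has diameter at most $2\varepsilon$.

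Given $x$ and $\varepsilon$, take the least tuple $a$ with $d(x,\operatorname{span}a)<\varepsilon$. Then $d(x,L_i(a))\ge\varepsilon$ for all $i$. Otherwise $a_i,\dots,a_k$ could be replaced by finitely many vectors preceding $a_i$, giving a smaller tuple. Hence $\psi_{a,q,\varepsilon,j}(x)>0$ for suitable $q$ and $j$.

Now fix $(k,q,\varepsilon,j)$, and let two tuples $a,a'$ of length $k$ first differ at $i$, with $a_i'\prec a_i$. Then $\sum_l q_la_l'\in L_i(a)$. The function $d(\cdot,L_i(a))$ is therefore less than $\varepsilon-2/j$ where $\psi_{a',q,\varepsilon,j}>0$, and greater than $\varepsilon-1/j$ where $\psi_{a,q,\varepsilon,j}>0$. So the two supports are at distance at least $1/j$.

Enumerate the quadruples $(k,q,\varepsilon,j)$ by $m\in\mathbb N$. Let $\Psi_m$ consist of the corresponding functions whose support lies in a member of the covering, and let $s_m$ be their sum. Locally this sum has at most one non-zero term. Every $x\in\Omega$ has $s_m(x)>0$ for some $m$. Put
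$$\tilde\psi=\psi\prod_{l<m}\max\{0,1-ms_l\}\qquad(\psi\in\Psi_m).$$
If $s_l(x)>0$, then on one neighbourhood of $x$ these functions vanish for all large $m$. The family is thus locally finite on $\Omega$. Its sum is positive at $x$, as the least $m$ with $s_m(x)>0$ shows. Dividing by the sum completes the proof. □

**Lemma 3.2** *Let $U\subseteq X$ be open, $G:U\rightrightarrows Y$ lower semi-continuous, and $Z$ a non-empty relatively closed subset of $U$. Let $\gamma$ be a possibly discontinuous selection of $G$ which is H-differentiable at each point of $Z$. Then $G$ has a continuous selection with the same values and Hadamard directional derivatives as $\gamma$ at all points of $Z$.*

**Proof:** For $a\in U\setminus Z$, choose a continuous selection $\varphi_a$ with $\varphi_a(a)=\gamma(a)$. The open sets
$$O_a=\{\xi\in U\setminus Z:\ \|\xi-a\|<d(\xi,Z)^2,\ \|\varphi_a(\xi)-\gamma(a)\|<d(\xi,Z)^2\}$$
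cover $U\setminus Z$. Take a locally finite partition of unity $\{\theta_i\}$ with $\theta_i$ supported in $O_{a_i}$. Define the selection $\varphi=\sum_i\theta_i\varphi_{a_i}$ on $U\setminus Z$, and $\varphi=\gamma$ on $Z$.

Let $x\in Z$ and $\xi=x+th'\in U\setminus Z$. If $\theta_i(\xi)>0$, then $a_i=x+th_i$ with $\|h_i-h'\|<t\|h'\|^2$. The quotient $t^{-1}[\varphi(\xi)-\varphi(x)]$ is within $t\|h'\|^2$ of a convex combination of the quotients $t^{-1}[\gamma(x+th_i)-\gamma(x)]$. It therefore tends to $\gamma'(x;h)$ as $t\downarrow0$ and $h'\to h$. For $\xi\in Z$, the quotients of $\varphi$ and $\gamma$ coincide.

Thus $\varphi$ has the required derivatives. In particular, it is continuous at the points of $Z$ as well. □

### 3.2 A center for bounded convex sets

Let $\mathcal K$ be the complete metric space of non-empty bounded closed convex subsets of $Y$, with the metric $d_H$. The properties of the Steiner center that we need are available in every Banach space.

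**Lemma 3.3** *There is a continuous mapping $c:\mathcal K\to Y$ with $c(K)\in K$ and $c(y+tK)=y+t\,c(K)$ for all $K\in\mathcal K$, $y\in Y$ and $t>0$.*

**Proof:** The support functions $\sigma_K$ embed $\mathcal K$ isometrically in the Banach space $E$ of bounded functions on the dual unit ball. Singletons identify $Y$ with a closed subspace of $E$. Let $\pi:E\to E/Y$ be the quotient mapping.

The closed convex set $\{\sigma_K-y:\ y\in K\}$ is unchanged when $K$ is translated, so we may denote it by $\Phi(\pi\sigma_K)$. We have
$$d_H(\Phi(\pi\sigma_K),\Phi(\pi\sigma_L))\le2\inf_{y\in Y}d_H(K,L+y)=2\|\pi\sigma_K-\pi\sigma_L\|.$$
By Michael's theorem, $\Phi$ has a continuous selection $\phi$. Then $c_0(K)=\sigma_K-\phi(\pi\sigma_K)$ belongs to $K$, depends continuously on $K$, and commutes with translations.

Put $c(K)=\delta\,c_0(K/\delta)$ if $\delta=\operatorname{diam}K>0$, and $c(\{y\})=y$. Continuity at singletons follows from $c(K)\in K$. □

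## 4 Existence of everywhere directionally differentiable selections

We use the following assumptions, required for every $x\in X$:

**(A1)** $\operatorname{ri}F(x)\ne\emptyset$, and $V(x)$ is the range of a bounded linear projection of $Y$.

**(A2)** $F$ is semi-differentiable at $(x,y)$ for all $y\in\operatorname{ri}F(x)$.

No uniformity in $x$ is assumed, and the dimension of $V(x)$ may jump. By the observations in Section 2, these assumptions make $F$ lower semi-continuous. Define
$$S_j=\{x:\ y+j^{-1}B_{V(x)}\subseteq F(x)\text{ for some }y\in jB\},\qquad Z_j=\operatorname{cl}S_j.$$
The closed sets $Z_j$ increase and cover $X$.

The idea is to cut $F$ locally with an affine subspace so that the sections over $Z_j$ are singletons. At such points the center of the section is differentiable. The sets $Z_j$ are then treated one after another.

**Lemma 4.1** *Assume (A1) and (A2). Let $j\in\mathbb N$, $z\in X$ and $y\in\operatorname{ri}F(z)$. Then $F$ has a continuous selection $\varphi$ on an open neighbourhood $U$ of $z$ such that $\varphi(z)=y$ and, at every $x\in Z_j\cap U$, $\varphi$ is H-differentiable and $\varphi(x)\in\operatorname{ri}F(x)$.*

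**Proof:** Let $P$ be a bounded projection onto $V=V(z)$, and put
$$G(x)=F(x)\cap(y+\ker P).$$
Then $G(z)=\{y\}$.

*Claim 1: There are $r>0$ and an open neighbourhood $U$ of $z$ on which $G$ has non-empty images and*
$$d(w,G(x))\le\big(4+r^{-1}\|w-y\|\big)\|P(w-y)\|\qquad(x\in U,\ w\in F(x)).\tag{2}$$

The argument follows Robinson's error bound [21]. By (1), there are $t>0$ and an open neighbourhood $U$ of $z$ such that
$$d\big(u,t^{-1}[F(x)-y]\big)<(2+2\|P\|)^{-1}\qquad(x\in U,\ u\in B_V).$$
Lemma 2.2 applies with $T=P$ and $K=t^{-1}[F(x)-y]\cap2B$. Put $r=t/2$. For $x\in U$ and $u\in rB_V$ we obtain $w^*\in F(x)$ with
$$P(w^*-y)=u,\qquad\|w^*-y\|\le4r.$$
The choice $u=0$ shows that $G(x)$ meets $y+4rB$.

Let $w\in F(x)$ and $e=\|P(w-y)\|>0$. Take $w^*$ for $u=-rP(w-y)/e$, and put $\lambda=e/(e+r)$. Then
$$(1-\lambda)w+\lambda w^*\in G(x).\tag{3}$$
This point is within $(e/r)(4r+\|w-y\|)$ of $w$, which proves (2).

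By (2), $G$ inherits lower semi-continuity from $F$. Hence
$$Z=\{x\in U:\ G(x)\text{ is a singleton}\}$$
is relatively closed in $U$.

*Claim 2: After shrinking $U$, we have $Z_j\cap U\subseteq Z$.*

Since $Z$ is relatively closed, it suffices to arrange $S_j\cap U\subseteq Z$. Suppose instead that $x_k\in S_j\setminus Z$ and $x_k\to z$. Two distinct points of $G(x_k)$ give a unit vector $u_k\in V(x_k)\cap\ker P$. There are $y_k\in jB$ with $y_k\pm u_k/j\in F(x_k)$.

Put $t_k=\|x_k-z\|^{1/2}$. By (1), the sets $\Delta_k=t_k^{-1}[F(x_k)-y]$ converge to $V$, so they contain points $a_k\to0$. Combine $y+t_ka_k$ and $y_k\pm u_k/j$ with weights $1-t_k$ and $t_k$. For large $k$ this gives
$$w_k^\pm=(1-t_k)a_k+y_k-y\pm u_k/j\in\Delta_k.$$
These vectors are bounded, so $d(w_k^\pm,V)\to0$. Therefore $2u_k/j=(I-P)(w_k^+-w_k^-)\to0$, a contradiction.

For the next two claims, fix $x\in Z$, write $G(x)=\{p\}$, and put $M=1+9\|P\|$. Since $\|p-y\|\le4r$, inequality (2) gives
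$$d(w,G(x'))\le9\|P(w-p)\|\qquad(x'\in U,\ w\in F(x'),\ \|w-p\|\le r).\tag{4}$$

*Claim 3: $p\in\operatorname{ri}F(x)$, and $\|u\|\le M\,d(u,V(x))$ for all $u\in\ker P$.*

Take $w\in\operatorname{ri}F(x)$. Either $w=p$, or $p$ is the point in (3). In both cases $p\in\operatorname{ri}F(x)$. For $v\in V(x)$, apply (4) with $x'=x$ and $w=p+sv$, where $s>0$ is small. This gives $\|v\|\le9\|Pv\|$. For $u\in\ker P$ it follows that
$$\|u\|\le\|u-v\|+9\|P(v-u)\|\le M\|u-v\|.$$

*Claim 4: For every $h\in X$, the sets $t^{-1}[G(x+th')-p]$ are eventually bounded and converge in $\mathcal K$ as $t\downarrow0$ and $h'\to h$.*

Let $0<t_k\to0$ and $h_k\to h$. Now put
$$\Delta_k=t_k^{-1}[F(x+t_kh_k)-p],\qquad\Gamma_k=\Delta_k\cap\ker P=t_k^{-1}[G(x+t_kh_k)-p].$$
By Claim 3 and (A2), $\Delta_k$ converges to a non-empty set. By (4),
$$d(v,\Gamma_k)\le9\|Pv\|\qquad(v\in\Delta_k,\ t_k\|v\|\le r).\tag{5}$$
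In particular, $d(0,\Gamma_k)$ is bounded.

Suppose that the sets $\Gamma_k$ are not eventually contained in one ball. By convexity, along a subsequence they contain vectors $v_k$ with $R_k=\|v_k\|\to\infty$ and $\tau_k=t_kR_k\to0$. The unit vectors $v_k/R_k\in\ker P$ belong to
$$\tau_k^{-1}\big[F(x+\tau_kh_k/R_k)-p\big].$$
These sets converge to $V(x)$ by (1), which contradicts Claim 3. Thus $\Gamma_k\subseteq RB$ for some $R$ and all large $k$.

Let $\varepsilon_{kl}=\sup_{RB}|d(\cdot,\Delta_k)-d(\cdot,\Delta_l)|$, which tends to $0$ as $k,l\to\infty$. Each $v\in\Gamma_k$ is within $2\varepsilon_{kl}$ of some $v'\in\Delta_l$. Since $Pv=0$, inequality (5) applied to $v'$ gives $d(v,\Gamma_l)\le2M\varepsilon_{kl}$ for large $k,l$. So $(\Gamma_k)$ is a Cauchy sequence in $\mathcal K$. Interlacing two sequences $(t_k,h_k)$ shows that the limit depends only on $h$. This proves Claim 4.

Finally, for $x'\in U$ let $\gamma(x')=c(G(x'))$ if $G(x')$ is bounded, and let $\gamma(x')$ be any point of $G(x')$ otherwise. For $x\in Z$ and large $k$, Lemma 3.3 gives
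$$t_k^{-1}[\gamma(x+t_kh_k)-\gamma(x)]=c(\Gamma_k).$$
By Claim 4, $\gamma$ is H-differentiable at every point of $Z$. Lemma 3.2 provides $\varphi$, and Claims 2 and 3 give its remaining properties. □

**Theorem 4.2** *Let $X$ be a normed space, $Y$ a Banach space, and let $F:X\rightrightarrows Y$ have non-empty closed convex images and satisfy (A1) and (A2). Then $F$ has a selection which is Hadamard directionally differentiable at every point of $X$.*

*More precisely, let $A\subseteq X$ be closed, possibly empty. Let $g$ be a continuous selection which is H-differentiable at every point of $A$, and let $\varepsilon:X\to(0,\infty)$ be continuous. Then there is an everywhere H-differentiable selection $f$ such that*

*(i) $\|f(x)-g(x)\|\le\varepsilon(x)$ for all $x\in X$;*

*(ii) $f(x)=g(x)$ and $f'(x;\cdot)=g'(x;\cdot)$ for $x\in A$;*

*(iii) $f(x)\in\operatorname{ri}F(x)$ and $f'(x;h)\in DF(x,f(x);h)$ for $x\notin A$ and $h\in X$.*

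**Proof:** The first assertion follows from the second, with $A=\emptyset$, by Michael's theorem.

Put $A_0=A$, $A_j=A\cup Z_j$ and
$$\eta_j(x)=2^{-j}\min\{1,\ \varepsilon(x),\ d(x,A_{j-1})^2\},$$
where $d(x,\emptyset)=\infty$. Starting with $f_0=g$, we construct continuous selections $f_j$ which are H-differentiable at every point of $A_j$ and satisfy
$$\|f_j-f_{j-1}\|\le\eta_j,\qquad f_j(x)\in\operatorname{ri}F(x)\quad(x\in A_j\setminus A_{j-1}).\tag{6}$$

Suppose $f_{j-1}$ is given, and let $\Omega=X\setminus A_{j-1}$. For $z\in\Omega$, choose $y\in\operatorname{ri}F(z)$ with $\|y-f_{j-1}(z)\|<\eta_j(z)$. Lemma 4.1 gives a local selection $\varphi_z$ through $(z,y)$. Shrink its domain $U_z$ so that $U_z\subseteq\Omega$ and $\|\varphi_z-f_{j-1}\|<\eta_j$ on $U_z$.

Take the partition of unity $\{\theta_i\}$ of Lemma 3.1, with $\theta_i$ supported in $U_{z_i}$. Set
$$f_j=\sum_i\theta_i\varphi_{z_i}\ \text{ on }\Omega,\qquad f_j=f_{j-1}\ \text{ on }A_{j-1}.$$
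By convexity, $f_j$ is a selection satisfying (6). It is continuous on $\Omega$ and H-differentiable at the points of $Z_j\cap\Omega$. For $x\in A_{j-1}$ we have $\|f_j(x')-f_{j-1}(x')\|\le\|x'-x\|^2$. So $f_j$ is H-differentiable, and hence continuous, at these points too.

The sequence $(f_j)$ converges uniformly to a selection $f$ satisfying (i). Since the sets $A_j$ increase,
$$\|f(x')-f_j(x')\|\le d(x',A_j)^2\qquad(x'\in X,\ j\ge0).$$
Thus $f$ has the same values and derivatives as $f_j$ at the points of $A_j$. These sets cover $X$, so $f$ is everywhere H-differentiable. The case $j=0$ gives (ii), and (6) gives the first part of (iii). The inclusion for $f'(x;h)$ follows by passing to the limit in the difference quotients. □

**Corollary 4.3** *The conclusions of Theorem 4.2 hold in each of the following cases:*

*(a) $Y$ is isomorphic to a Hilbert space and $F$ is semi-differentiable at every point of its graph.*

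*(b) $Y$ is any Banach space, every image of $F$ is finite-dimensional, and (A2) holds.*

**Proof:** In case (a), all closed subspaces are complemented and Proposition 2.3 applies. In case (b), (A1) is automatic. □

The selections obtained in this way recover the semi-derivative.

**Corollary 4.4** *Assume (A1) and (A2), and let $F$ be semi-differentiable at $(\bar x,\bar y)$. For $\bar h\ne0$, the set $DF(\bar x,\bar y;\bar h)$ consists exactly of the vectors $f'(\bar x;\bar h)$, where $f$ runs through the everywhere H-differentiable selections with $f(\bar x)=\bar y$.*

**Proof:** Every such derivative belongs to the semi-derivative. For the converse we start as in [6, Theorem 4.3].

The multifunction $D(h)=DF(\bar x,\bar y;h)$ is positively homogeneous and has closed convex images. Since the limit in Definition 2.1 is taken jointly in $(t,h')$, each function $h\mapsto d(v,D(h))$ is continuous. Thus $D$ is lower semi-continuous. Also $d(0,D(h))$ is bounded near $0$, and hence on the unit sphere.

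We may assume $\|\bar h\|=1$. Given $\bar v\in D(\bar h)$, apply Michael's theorem on the unit sphere to $h\mapsto\operatorname{cl}(D(h)\cap\operatorname{int}RB)$, with $R$ large. Homogeneous extension gives a continuous, positively homogeneous selection $v$ of $D$ with $v(\bar h)=\bar v$.

Choose $\gamma(\bar x+u)\in F(\bar x+u)$ with
$$\|\gamma(\bar x+u)-\bar y-v(u)\|\le2\,d(\bar y+v(u),F(\bar x+u)).$$
Then $\gamma(\bar x)=\bar y$, and semi-differentiability gives $\gamma'(\bar x;\cdot)=v$ in the Hadamard sense. Apply Lemma 3.2 with $Z=\{\bar x\}$, and then Theorem 4.2 with $A=\{\bar x\}$. □

Let us compare these results with [6]. The compact-valued mapping in Theorem 3.11 of [6] is covered by Corollary 4.3(b). Indeed, an image with empty interior consists of boundary points, and the upper Lipschitz condition makes the derivatives there non-empty. At an interior point, the nearby images contain a fixed ball around that point, so the quotients converge to $\mathbb R^n$.

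Even for $Y=\mathbb R^n$, our assumptions permit arbitrary unbounded images and require no semi-differentiability on their relative boundaries. They also permit discontinuous mappings, such as $F(0)=[0,1]$ and $F(x)=\mathbb R$ for $x\neq0$. On the other hand, our construction gives no closed formula for the selection.

## 5 Castaing representation and a delta-theorem

A *Castaing representation* of $F$ is a sequence of measurable selections whose values at each $x$ are dense in $F(x)$. Since our selections are differentiable everywhere, one representation serves for all centering points in the delta-method.

**Theorem 5.1** *Assume (A1) and (A2), and let $Y$ be separable. Then $F$ has a Castaing representation $\{f_k\}$ by everywhere H-differentiable selections with $f_k(x)\in\operatorname{ri}F(x)$ for all $x$.*

*Suppose also that $X$ is separable. Let $\bar x\in X$ and $t_n\downarrow0$, and let $x_n$ be random elements of $X$ with $t_n^{-1}(x_n-\bar x)\xrightarrow{d}\zeta$. Then, for every $k$,*
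$$t_n^{-1}[f_k(x_n)-f_k(\bar x)]\xrightarrow{d}f_k'(\bar x;\zeta)\in DF(\bar x,f_k(\bar x);\zeta).$$

**Proof:** A lower semi-continuous multifunction from a metric space to a separable Banach space has a pointwise dense sequence of continuous selections [18, Lemma 5.2]. Approximate each of them within $1/m$, for every $m\in\mathbb N$, by Theorem 4.2 with $A=\emptyset$.

The continuous mappings $q_n(h)=t_n^{-1}[f_k(\bar x+t_nh)-f_k(\bar x)]$ satisfy $q_n(h_n)\to f_k'(\bar x;h)$ whenever $h_n\to h$. The extended continuous mapping theorem [5, Theorem 5.5] gives the limit law. □

## 6 The role of the assumptions

### 6.1 A characterization of Hilbert spaces

We begin with a standard consequence of Baire's theorem.

**Lemma 6.1** *An everywhere H-differentiable mapping $f$ on a Banach space is Lipschitz on some ball.*

**Proof:** Suppose that $x_k\to x$ and $\|f(x_k)-f(x)\|/\|x_k-x\|\to\infty$. Then $t_k=\|f(x_k)-f(x)\|\to0$ and $(x_k-x)/t_k\to0$, which contradicts $f'(x;0)=0$. Hence the closed sets
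$$\{x:\ \|f(x')-f(x)\|\le j\|x'-x\|\text{ whenever }\|x'-x\|<1/j\}$$
cover the space. One of them contains a ball of diameter less than $1/j$. □

**Theorem 6.2** *Let $Y$ be a Banach space.*

*(a) Let $V$ be a closed subspace with $Y/V$ separable, and let $Q$ be the quotient mapping. Then $F=Q^{-1}$ is semi-differentiable on its whole graph. It has an everywhere H-differentiable selection if and only if $V$ is complemented.*

*(b) $Y$ is isomorphic to a Hilbert space if and only if every multifunction from a normed space into $Y$, with non-empty closed convex images and semi-differentiable on its whole graph, has an everywhere H-differentiable selection.*

**Proof:** (a) At every point of the graph, $\Delta(t,h)=F(h)$. Since $d_H(F(h),F(h'))=\|h-h'\|$, the mapping is semi-differentiable. If $V$ is complemented, there is a bounded linear selection.

Conversely, an everywhere H-differentiable selection $f$ is Lipschitz on a closed ball, with center $a$ and radius $r$, say. Then
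$$x\mapsto\frac{\|x\|}r\Big[f\Big(a+\frac{rx}{\|x\|}\Big)-f(a)\Big],\qquad0\mapsto0,$$
is a Lipschitz right inverse of $Q$. Godefroy and Kalton [12, Corollary 3.2] proved that a quotient mapping onto a separable Banach space with a Lipschitz right inverse has a bounded linear right inverse. So $V$ is complemented.

(b) One implication is Corollary 4.3(a). For the other, apply (a) within any separable closed subspace $Y_0\subseteq Y$. Every closed subspace of $Y_0$ is then complemented in $Y_0$. By the Lindenstrauss–Tzafriri theorem [17], $Y_0$ is isomorphic to a Hilbert space. Type 2 and cotype 2 are determined by separable subspaces, so $Y$ has both. By Kwapień's theorem [14], $Y$ is isomorphic to a Hilbert space. □

### 6.2 Lipschitz continuity and the mode of convergence

The next two examples use the classical link between selections and retractions (cf. [20]). For a reflexive subspace $E$ of a Banach space $W$, define $N:W\rightrightarrows E$ by
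$$N(x)=\{y\in E:\ \|x-y\|\le2d(x,E)\}.$$
This mapping is positively homogeneous and commutes with translations from $E$.

It is also Lipschitzian with constant 9. To see this, let $y\in N(x)\setminus N(x')$, $\rho=d(x',E)$ and $e=\|x'-y\|$. Then $0<e-2\rho\le3\|x-x'\|$. Move $y$ towards a point of $E$ nearest to $x'$ by the fraction $(e-2\rho)/(e-\rho)$. The new point is in $N(x')$, and the displacement is at most
$$(e-2\rho)\frac{e+\rho}{e-\rho}\le9\|x-x'\|.$$

Every selection of $N$ is a retraction onto $E$. By a theorem of Lindenstrauss ([16]; [4, Chapter 7]), an $L$-Lipschitz retraction onto a reflexive subspace yields a linear projection onto it of norm at most $L$.

**Example 6.3** *A Lipschitzian mapping into $\ell_2$ can satisfy (A1) and (A2) and have no Lipschitz selection.*

Take $W=C[0,1]$ and a subspace $E$ isometric to $\ell_2$. For $x\in E$, the image $N(x)$ is a singleton and $\Delta(t,h)=N(h)$. For $x\notin E$, its interior in $E$ is the non-empty set $\{y\in E:\|x-y\|<2d(x,E)\}$, and at these points the quotients converge to $E$. So (A1) and (A2) hold.

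A Lipschitz selection would make $E$ complemented in $C[0,1]$. The Dunford–Pettis property of $C[0,1]$ excludes this.

**Example 6.4** *Corollary 4.3(a) fails if the distance functions in Definition 2.1 are only required to converge pointwise, even for a Lipschitzian mapping $c_0\rightrightarrows\ell_2$ with compact images.*

The projection constants of Euclidean spaces are unbounded [13]. Hence there are subspaces $E_n\subseteq W_n=\ell_\infty^{m_n}$, carrying Euclidean norms with $\|y\|_\infty\le|y|\le2\|y\|_\infty$, onto which every projection has norm at least $4^n$. Let $N_n$ be the mapping $N$ for the pair $(W_n,E_n)$.

The distance to $E_n$ is a maximum of finitely many linear functions. So the graph of $N_n$ is a finite union of polyhedra, and near each of its points it coincides with a cone with vertex at that point. Together with the Lipschitz property, this makes $N_n$ semi-differentiable on its graph.

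Let $X$ be the $c_0$-sum of the $W_n$, let $Y$ be the Hilbert sum of the $E_n$, and put
$$F(x)=\prod_n2^{-n}N_n(x_n).$$
This mapping is Lipschitzian and has compact convex images. At a point of its graph, $\Delta(t,h')=\prod_n2^{-n}\Delta_n(t,h_n')$, where $\Delta_n$ is a difference quotient of $N_n$. Therefore
$$d(w,\Delta(t,h'))^2=\sum_nd\big(w_n,2^{-n}\Delta_n(t,h'_n)\big)^2.$$
The $n$-th term is at most $(|w_n|+18\cdot2^{-n}\|h'\|)^2$. By dominated convergence, the distance functions converge pointwise to that of the non-empty closed set $Y\cap\prod_n2^{-n}D_n$, where $D_n$ is the semi-derivative of $N_n$.

Suppose $f=(f_n)$ is an everywhere H-differentiable selection. By Lemma 6.1, it is $L$-Lipschitz near a finitely supported point $a$. For $n$ beyond the support of $a$, the mapping $\xi\mapsto2^nf_n(a+\xi)$ is a $2^nL$-Lipschitz selection of $N_n$ near $0\in W_n$. Dilation and the Arzelà–Ascoli theorem give such a selection on all of $W_n$. Hence $4^n\le2^nL$ for all large $n$, which is impossible.

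This example does not decide whether pointwise convergence suffices for Lipschitzian mappings into a Hilbert space whose images all have non-empty relative interior. We leave that question open.

### 6.3 The Steiner selection

For a compact convex set $C\subseteq\mathbb R^2$, the Steiner center is $\operatorname{st}(C)=\pi^{-1}\int_{S^1}p\,\sigma_C(p)\,dp$.

**Example 6.5** *There is a Lipschitzian mapping $F:\mathbb R\rightrightarrows\mathbb R^2$ with compact convex images, semi-differentiable on its whole graph, whose Steiner selection has no right derivative at $0$.*

*Construction.* Put $L_k=2^{-k}/(k+1)!$. Build a Cantor set in $[0,1]$ whose $2^k$ intervals of generation $k$ have length $L_k$, by removing central open gaps. The gaps of generation $k\ge1$ have length $l_k=L_{k-1}-2L_k\ge L_{k-1}/2$.

Let $\kappa$ be the associated Cantor function. It rises by $2^{-k}$ on each interval of generation $k$, and on the gaps of generation $k$ it takes the odd multiples of $2^{-k}$. Put
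$$\phi(\xi)=\int_0^\xi\kappa,\qquad K=\{(\xi,\eta):\ 0\le\xi\le1,\ \phi(\xi)\le\eta\le2\},\qquad t_k=2^{-k-1}l_k.$$
Let $K_k$ be the convex hull of $K$ and the points $(m,\phi(m)-t_k)$, where $m$ runs through the midpoints of the gaps of generation $k$. Then $d_H(K,K_k)\le t_k$ and $t_{k+1}\le t_k/4$. Define
$$F(x)=(1-\lambda)K+\lambda K_k,\qquad\lambda=1-|x-2t_k|/t_k,\qquad\text{for }x\in[t_k,3t_k],$$
and $F(x)=K$ elsewhere. This mapping is Lipschitzian with constant 1.

*Semi-differentiability.* Over a short interval on either side of a point $x\ne0$, the graph is convex. The quotients in a fixed direction therefore increase as $t\downarrow0$. With the Lipschitz property, this gives semi-differentiability there.

At $(0,y)$ we show that every semi-derivative is the tangent cone of $K$ at $y$. We have $K\subseteq F(x)\subseteq[0,1]\times(-\infty,2]$, and $\phi$ is continuously differentiable. So it suffices to show, for $y=(\xi,\phi(\xi))$, that all cluster points $v$ of the quotients satisfy $v_2\ge\kappa(\xi)v_1$.

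If $\kappa(\xi')$ is an even multiple of $2^{-k}$, the tangent to $\phi$ at $\xi'$ lies at least $2^{-k}l_k/2=t_k$ below $\phi$ at each midpoint $m$. It therefore supports $K_k$. For large $k$, the point $\xi$ lies in a gap of an earlier generation or in an interval of generation $k$. We can then take as $\xi'$ either $\xi$ itself or one endpoint of that interval.

The resulting supporting line has slope within $2^{-k}$ of $\kappa(\xi)$, and passes at most $2^{-k}L_k=o(t_k)$ below $y$. If $th'\in[t_k,3t_k]$ with $h'$ bounded, then $F(th')\subseteq K_k$ and $t_k=O(t)$. The required inequality follows.

*The Steiner center.* The function $\sigma_{K_k}-\sigma_K$ is non-negative, and it vanishes for $p_2\ge0$. Let $m$ be a midpoint of generation $k$ and $|s-\kappa(m)|\le2^{-k}/8$. The maximum of $s\xi-\phi(\xi)$ is attained in the interval of generation $k-1$ containing $m$. Hence
$$\sigma_K(s,-1)\le sm-\phi(m)+2^{-k}L_{k-1}/8\le\sigma_{K_k}(s,-1)-t_k/2.$$
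As $m$ varies, these slopes $s$ fill a subset of $[0,1]$ of measure $1/8$. The second coordinate of $\operatorname{st}(K_k)-\operatorname{st}(K)$ is therefore at most $-\beta t_k$, with $\beta>0$ independent of $k$.

The difference quotients of $\operatorname{st}(F(\cdot))$ at $0$ vanish for the steps $t_k$ and have norm at least $\beta/2$ for the steps $2t_k$. So the right derivative does not exist.

Thus Theorem 3.11, as stated in the preprint [6], needs an additional hypothesis. Its proof uses that maximizers of a linear functional over $F(x+th)$ move by $O(t)$, which does not follow from the assumptions. This remark concerns the preprint only, and we make no claim about the versions in [7, 8]. The mapping of Example 6.5 still has an everywhere H-differentiable Castaing representation, by Theorem 5.1.
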